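# Loss of Memory in Controlled Branching Brownian Motion on the Torus: A Coupling Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a supercritical branching Brownian motion on $(\mathbb R/2\pi\mathbb Z)^d$, with a constant branching rate and a fixed offspring law of finite variance, whose particles are steered at the price of their kinetic energy. The terminal cost is any continuous function of the labelled configuration with at most quadratic growth in the population size, so it may couple all the particles. Let $M(T)$ be the largest optimal initial drift at horizon $T$, over all such costs and all initial populations. We prove that $M(T)\to0$ if and only if the Malthusian rate $\phi$ is at most the spectral gap $1/2$. At $\phi=1/2$ we obtain $M(T)\sim\sqrt{3d/T}$, whatever the offspring law. More generally, $M(T)^2\int_0^Te^{(1-2\phi)t}dt\to3d$ as $T\to\infty$ and $\phi\to1/2$. Additive costs already attain these asymptotics.

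**MSC Classification.** 93E20, 60J80, 60J65, 35B40.

**Keywords.** Stochastic control, branching Brownian motion, phase transition, reflection coupling.

## 1 Introduction

In a growing population, a push given to one individual is paid for once and inherited by all its descendants. Diffusion on a compact space gradually erases the effect of that push. The competition between these two mechanisms decides whether a distant objective has any bearing on what a planner does today.

The control of branching diffusions goes back to Üstünel (1981) and Nisio (1985), and was developed by Claisse (2018) for costs of product form. Ocello (2026) lets the data depend on the whole labelled configuration and describes the value function by an infinite system of Hamilton–Jacobi–Bellman (HJB) equations. Section 4.2 of that paper contains a *kinetic example*, in which each particle pays $\frac12|\beta|^2$ for its drift $\beta$. It is treated there on a fixed horizon, with zero terminal cost and an additive ansatz.

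We put a general terminal cost into this example and ask whether the optimally controlled population forgets it as the horizon recedes. We work on the flat torus, with no uncontrolled drift and with branching that depends neither on positions nor on controls. The terminal cost may depend on labels and interactions, and no bound is imposed on its size or its modulus of continuity. We show that all such costs are forgotten, uniformly, exactly when the growth rate does not exceed the spectral gap. We also determine the critical decay and the whole critical window, with the exact constant. Linearizing the HJB system suggests the threshold, but it does not cover large costs and gives no decay at the threshold itself.

Without branching, loss of memory follows from the reflection coupling of Lindvall and Rogers (1986), adapted to controlled diffusions by Conforti (2023) and used on the torus by Greco et al. (2023). Its analytic counterpart is the two-point estimate of Andrews and Clutterbuck (2013). Our Lemma 3.1 is a branching version of these arguments. The closest critical results that we know concern spin systems on trees. Pemantle and Peres (2010) treat the critical Ising model through a scalar recursion with a cubic correction, and Pemantle and Steif (1999) compare arbitrary and aligned boundary conditions for the rotor model. There the tree is fixed, and conditioning on the boundary spins makes subtrees independent. The Hopf–Cole transformation would give the same reduction here if the controller knew the genealogy in advance. It does not, and the transformed system remains nonlinear.

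The main step is therefore to find the cubic correction for costs with arbitrary interactions. Under the reflection coupling, the midpoint of two coupled particles wanders slightly. The rest of the population reveals very little about this displacement. A four-point inequality, in the spirit of cyclical monotonicity, then turns its variance into a strict gain.

Section 2 describes the problem and states the results. Section 3 constructs the coupling. Section 4 treats the critical regime and completes the proofs. The appendices establish the well-posedness of the HJB system and two estimates on the uncontrolled process.

## 2 Setting

### 2.1 Notation

**Configurations.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Particles carry Ulam–Harris–Neveu labels, ordered lexicographically. The state space $E$ consists of the measures $\lambda=\sum_{i\in V}\delta_{(i,x_i)}$, where $x_i\in\mathbb T^d$ and $V$ is a finite set of labels, none an ancestor of another. Replacing $i$ by $k$ children located at $x_i$ gives the configuration $\lambda^i_k$. A function $f$ on $E$ is a family of functions $f_V$ on $\mathbb T^{d|V|}$, and $D_i$ is the gradient in $x_i$.

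**Moduli.** A bounded Borel function $\omega$ on $(0,\pi)$ is a *modulus* for $f$ if $f(\lambda')-f(\lambda)\le\omega(s)$ whenever $\lambda'$ is obtained from $\lambda$ by adding $2s$ to one coordinate of one particle. Let $[f]$ be the least $N\ge0$ such that $2N\sin$ is a modulus. This is the Lipschitz constant of $f$ in each single coordinate for the chordal distance $2|\sin\frac{x-y}2|$. For smooth $f$, it bounds every partial derivative and is at most $\pi/2$ times their supremum.

**Semigroup and entropy.** Let $P_t$ be the semigroup of Brownian motion killed outside $(0,\pi)$. We use that $P_t\sin=e^{-t/2}\sin$, and that the kernel of $P_1$ lies between two positive multiples of $\sin s\sin s'$. Relative entropy is denoted by $H$, and total variation distances take values in $[0,1]$.

### 2.2 Control problem

Each particle branches at rate $\gamma$ and is then replaced by $k$ children with probability $p_k$. During its life, particle $i$ moves according to $dY^i_t=\beta^i_t\,dt+dW^i_t$, where the $W^i$ are independent Brownian motions, independent of the genealogy. We write $\xi_t$ for the configuration and $V_t$ for its set of labels.

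**H1.** The rate $\gamma>0$ is constant, $m_1:=\sum kp_k>1$, and $m_2:=\sum k(k-1)p_k<\infty$.

**H2.** The terminal cost belongs to the class $\mathcal C$ of functions $f$ such that each $f_V$ is continuous and $|f_V|\le C_f(1+|V|^2)$ for some constant $C_f$.

These assumptions are in force throughout. Set
$$\phi:=\gamma(m_1-1),\qquad \varepsilon:=\phi-\tfrac12 .$$
Then $\mathbb E|V_t|=|V|e^{\phi t}$ and $\mathbb E\sup_{t\le T}|V_t|^2\le C_T|V|^2$. The dimension and the offspring law are fixed, so $\varepsilon$ varies through $\gamma$.

A control is admissible if it is predictable and has finite expected energy. The cost and the value are
$$J_T(\lambda;\beta;f):=\mathbb E\Big[\frac12\int_0^T\sum_{i\in V_t}|\beta^i_t|^2dt+f(\xi_T)\Big],\qquad S_Tf(\lambda):=\inf_\beta J_T(\lambda;\beta;f).$$
With $t$ the time to go, the HJB system reads
$$\partial_tv=\sum_{i\in V}\Big(\tfrac12\Delta_iv-\tfrac12|D_iv|^2+\gamma\sum_kp_k\big(v(t,\lambda^i_k)-v(t,\lambda)\big)\Big),\qquad v(0,\cdot)=f.\tag{2.1}$$
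A solution is *regular* if each $v_V$ is continuous for $t\ge0$ and $C^{1,2}$ for $t>0$, and $|v_V|\le C_T(1+|V|^2)$ for $t\le T$. The next result is proved in Appendix A.

**Proposition 2.1.** *For $f\in\mathcal C$, the function $(t,\lambda)\mapsto S_tf(\lambda)$ is the unique regular solution of (2.1), and $S_{t+\tau}=S_\tau S_t$. Every admissible control satisfies*
$$J_T(\lambda;\beta;f)=S_Tf(\lambda)+\frac12\mathbb E\int_0^T\sum_{i\in V_t}\big|\beta^i_t+D_iS_{T-t}f(\xi_t)\big|^2dt,\tag{2.2}$$
*also in any larger filtration for which the driving noises remain Brownian and Poisson. The feedback $\beta^i_t=-D_iS_{T-t}f(\xi_t)$ is optimal. Every spatial partial derivative of $S_Tf$ is bounded by $\pi a(T)$, where $a(T):=\phi/(1-e^{-\phi T})$.*

### 2.3 Main results

The largest optimal initial drift is
$$M(T):=\sup\big\{|D_iS_Tf(\lambda)|:\ f\in\mathcal C,\ \lambda\in E,\ i\in V\big\}.$$
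By Proposition 2.1, it is finite and nonincreasing in $T$.

**Theorem 2.2 (Phase transition).** *Assume H1–H2.*

1. *If $\phi<1/2$, then $C^{-1}e^{\varepsilon T}\le M(T)\le Ce^{\varepsilon T}$ for $T\ge1$, with $C=C(\phi,d)$.*
2. *If $\phi=1/2$, then $M(T)\sim\sqrt{3d/T}$ as $T\to\infty$.*
3. *If $\phi>1/2$, then $\sqrt d\,\varepsilon\le\lim_{T\to\infty}M(T)\le\pi\sqrt d\,\phi$.*

**Theorem 2.3 (Critical window).** *Assume H1–H2 and set $\Theta(T):=\int_0^Te^{-2\varepsilon t}dt$. As $T\to\infty$ and $\varepsilon\to0$, at any relative speed,*
$$M(T)^2\,\Theta(T)\longrightarrow3d .$$
*In particular, $\lim_{T\to\infty}M(T)\sim\sqrt{6d\varepsilon}$ as $\varepsilon\downarrow0$. Both theorems remain true if the supremum defining $M$ is restricted to additive costs $f(\lambda)=\sum_ig(x_i)$.*

**Remark 2.4.** By Girsanov's theorem, the relative entropy on $[0,t]$ of the optimal law with respect to the uncontrolled law is at most $\frac12|V|M(T-t)^2\int_0^te^{\phi u}du$. For $\phi\le1/2$, it thus tends to zero as $T\to\infty$, uniformly in $f$. By scaling, the threshold on a torus of side $\ell$ is $2\pi^2/\ell^2$, and the constant $3d$ is unchanged.

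## 3 Coupling two controlled populations

### 3.1 Reflection coupling

Fix $f\in\mathcal C$, $\tau>0$, and configurations $\lambda^\pm$ that differ only in one coordinate of one particle $i_0$. After a rotation, this coordinate equals $\pm s_0$ in $\lambda^\pm$, with $s_0\in(0,\pi)$. The *family* consists of $i_0$ and its descendants. Their coordinates in the chosen direction are called *tagged*.

Let $\xi$ be the optimal process for $f$ on $[0,\tau]$, started from $\lambda^-$. We write $\mathcal T$ for the genealogy of the whole population, $Z$ for the paths of all untagged coordinates, and $\mathcal F$ for the set of family members alive at time $\tau$. For a family member $j$, let $Y^j=-B^j$ be the tagged coordinate along its ancestral line, lifted to $\mathbb R$ so that $B^j_0=s_0$. From now on, $\beta^j$ and $W^j$ denote the tagged components of the control and of the noise along this line.

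Given a real-valued control $\alpha$, define
$$c^j_t:=\frac12\int_0^t(\alpha^j_u+\beta^j_u)\,du,\qquad s^j_t:=B^j_t+c^j_t$$
until $s^j$ leaves $(0,\pi)$, and freeze both processes afterwards. Children inherit their values. Let $U_t$ be the set of living family members for which the exit has not occurred.

Let $\xi'$ have the same genealogy and untagged coordinates as $\xi$, and tagged coordinates $X^j:=Y^j+2s^j$. For $j\in U_t$,
$$Y^j=c^j-s^j,\quad X^j=c^j+s^j,\quad dX^j=\alpha^jdt-dW^j,\quad ds^j=\tfrac12(\alpha^j-\beta^j)dt-dW^j .$$
For the other members, $X^j=Y^j$ in $\mathbb T$. By Lévy's characterization, $\xi'$ is a controlled population started from $\lambda^+$. Hence (2.2) gives
$$S_\tau f(\lambda^+)-S_\tau f(\lambda^-)\le\mathbb E\Big[\frac12\int_0^\tau\sum_{j\in U_t}\big((\alpha^j_t)^2-(\beta^j_t)^2\big)dt+f(\xi'_\tau)-f(\xi_\tau)\Big].\tag{3.1}$$

Move the terminal tagged coordinates from $Y$ to $X$ one at a time, in lexicographic order. When $j$ is moved, the remaining data are
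$$G_j:=\big(\mathcal T,\,j,\,Z_\tau,\,(X^k_\tau)_{k\in\mathcal F,\,k<j},\,(Y^k_\tau)_{k\in\mathcal F,\,k>j}\big),$$
with positions read in $\mathbb T$. Write $f_{G_j}$ for $f$ as a function of the tagged coordinate of $j$. Then
$$f(\xi'_\tau)-f(\xi_\tau)=\sum_{j\in U_\tau}\big(f_{G_j}(c^j_\tau+s^j_\tau)-f_{G_j}(c^j_\tau-s^j_\tau)\big).\tag{3.2}$$

**Lemma 3.1.** *If $\omega$ is a modulus for $f$, then $e^{\phi\tau}P_\tau\omega$ is a modulus for $S_\tau f$. In particular, $[S_\tau f]\le e^{\varepsilon\tau}[f]$.*

*Proof.* Take $\alpha=\beta$. The energies in (3.1) cancel, and $s^j$ is a stopped Brownian motion independent of the genealogy. By (3.2), the right-hand side of (3.1) is at most $\mathbb E\sum_{j\in U_\tau}\omega(s^j_\tau)=e^{\phi\tau}P_\tau\omega(s_0)$. ∎

### 3.2 The deficit

Suppose now that $[f]\le N$, and set $N_t:=Ne^{\varepsilon(\tau-t)}$. By Lemma 3.1, each coordinate of the optimal feedback is bounded by $N_t$. From now on we choose
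$$\alpha^j_t:=-N_t\cos s^j_t .$$
Then $c^j$ solves an ordinary differential equation driven by $\xi$. It is therefore an adapted functional of $(\mathcal T,Z,B)$, and $|\dot c^j_t|\le N_t$. Define the nonnegative quantities
$$\mathfrak D:=2Ne^{\varepsilon\tau}\sin s_0-S_\tau f(\lambda^+)+S_\tau f(\lambda^-),\qquad R(G,s,c):=2N\sin s-f_G(c+s)+f_G(c-s).$$

**Lemma 3.2.** *We have*
$$\mathfrak D\ge\frac12\mathbb E\int_0^\tau\sum_{j\in U_t}(\alpha^j_t-\beta^j_t)^2dt+\mathbb E\sum_{j\in U_\tau}R(G_j,s^j_\tau,c^j_\tau).$$

*Proof.* Apply Itô's formula to $\sum_{j\in U_t}2N_t\sin s^j_t$. The contributions of $\dot N_t$, of branching and of diffusion cancel, because $-\varepsilon+\phi-\frac12=0$. This leaves
$$\mathbb E\sum_{j\in U_\tau}2N\sin s^j_\tau=2Ne^{\varepsilon\tau}\sin s_0-\mathbb E\int_0^\tau\sum_{j\in U_t}\alpha^j_t(\alpha^j_t-\beta^j_t)\,dt .$$
Combine this with (3.1), (3.2) and the identity $\frac12(\alpha^2-\beta^2)-\alpha(\alpha-\beta)=-\frac12(\alpha-\beta)^2$. ∎

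The next lemma separates the tagged coordinates from the rest, with an error that does not depend on the size of the population. We also write $\mathbb P$ for the law of $(\mathcal T,Z,B)$.

**Lemma 3.3.** *There is a law $\bar{\mathbb P}$, with the same $\mathcal T$-marginal as $\mathbb P$, such that $H(\mathbb P\,|\,\bar{\mathbb P})\le4Ne^{\phi\tau}$ and the following holds. Under $\bar{\mathbb P}$, conditionally on $(\mathcal T,Z)$, the process $B$ is a Brownian motion indexed by the family tree and started from $s_0$.*

*Proof.* Let $\bar f$ be $f$ with all tagged coordinates set to $0$, and let $\bar{\mathbb P}$ be the optimal law for $\bar f$ from $\lambda^-$. The functions $S_t\bar f$ do not depend on the tagged coordinates. These coordinates therefore have zero drift and do not enter the equation for $Z$, which gives the conditional law of $B$.

Both feedbacks are bounded coordinatewise, by Lemma 3.1. Girsanov's theorem, applied conditionally on $\mathcal T$, and (2.2) for $\bar f$ give
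$$H(\mathbb P\,|\,\bar{\mathbb P})=J_\tau(\lambda^-;\beta^*;\bar f)-S_\tau\bar f(\lambda^-),$$
where $\beta^*$ is the full optimal control for $f$. At time $\tau$ we have $|f-\bar f|\le2N|\mathcal F|$, and $\mathbb E|\mathcal F|=e^{\phi\tau}$. So both terms are within $2Ne^{\phi\tau}$ of $S_\tau f(\lambda^-)$. ∎

## 4 The critical regime

Set $K(T):=\sup_{f\in\mathcal C}[S_Tf]$. Then
$$M(T)\le\sqrt d\,K(T),\qquad K(T)\le\tfrac{\pi^2}{2}a(T).\tag{4.1}$$
We first show that $K$ becomes small near criticality, and then compute its rate of decrease.

### 4.1 Loss of memory

**Proposition 4.1.** *$K(T)\to0$ as $(T,\varepsilon)\to(\infty,0)$.*

*Proof.* Suppose that the upper limit $N_*$, which is finite by (4.1), is positive. Choose $T_n\to\infty$, $\varepsilon_n\to0$ and $g_n\in\mathcal C$ with $[S_{T_n}g_n]\to N_*$. Set $f_n:=S_{T_n-2}g_n$ and $N_n:=\max([f_n],N_*)$, so that $N_n\to N_*$.

*Step 1: The deficit vanishes.* The least modulus $\omega_n$ of $S_1f_n$ is Lipschitz uniformly in $n$, and $\omega_n\le2N_ne^{\varepsilon_n}\sin$. Suppose that $\liminf\omega_n(\pi/2)<2N_*$. Along a subsequence, this bound then improves by a fixed amount on a fixed interval. Lemma 3.1 and the lower bound on the kernel of $P_1$ give $\liminf[S_2f_n]<N_*$, which is false. We can therefore apply Section 3.2 to $f_n$ with $\tau=1$, $N=N_n$, $s_0=\pi/2$, and configurations for which $\mathfrak D\to0$.

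*Step 2: A rigid relation under $\mathbb P_n$.* Let $\Omega_0$ be the event that $i_0$ does not branch before time $1$. On it, drop the index $i_0$ and define $\hat s$ by
$$\hat s_t=B_t-N_*\int_0^t\cos\hat s_u\,du .$$
The event $\Omega_1:=\Omega_0\cap\{\sup_{[0,1]}|W|\le\pi/8\}$ has probability bounded below. By Lemma 3.2, the integral of $|\alpha-\beta|$ up to the exit time or time $1$ tends to zero in probability on $\Omega_1$. Hence, on $\Omega_1$ and outside an event of vanishing probability, $s$ stays in $[\pi/4,3\pi/4]$.

Since $s=B+\int\alpha+\frac12\int(\beta-\alpha)$, Grönwall's lemma gives $\sup|s-\hat s|\to0$ in probability on $\Omega_1$. The controls are bounded, so
$$\mathbb E_n\Big[\mathbf 1_{\Omega_1}\int_0^1|\beta_t+N_*\cos\hat s_t|\,dt\Big]\to0 .$$
Along a subsequence, there are thus a fixed $t\in(0,1)$ and $\kappa_n\to0$ such that
$$\Lambda_n:=\Omega_0\cap\{\hat s_u\in(0,\pi)\text{ for }u\le t\}\cap\{|\beta_t+N_*\cos\hat s_t|\le\kappa_n\}$$
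satisfies $\liminf\mathbb P_n(\Lambda_n)>0$.

*Step 3: The relation is unlikely under $\bar{\mathbb P}_n$.* Condition on $(\mathcal T,Z)$, on $\Omega_0$. Then $B$ is a Brownian motion and $\beta_t=g(B_t)$ for some Borel function $g$. Let $\mu$ be the law of $(B_t,\hat s_t)$, restricted to the event that $\hat s$ stays in $(0,\pi)$ up to time $t$. It has bounded support and depends neither on $n$ nor on the conditioning.

We claim that $\mu$ is absolutely continuous. By Girsanov's theorem, it suffices to show this for $(w_t,\int_0^t\cos w)$, where $w$ is a Brownian motion, on the event that $w$ stays in $(0,\pi)$. Decompose $w_u=w^\perp_u+\zeta\,u(t-u)$, with $\zeta$ a nondegenerate Gaussian variable independent of $w^\perp$. The variable $w_t=w^\perp_t$ has a density. Given $w^\perp$, the integral has a strictly negative derivative in $\zeta$ on the event considered. This proves the claim.

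In a bounded part of $\mathbb R\times(0,\pi)$, the set $\{(b,s):|g(b)+N_*\cos s|\le\kappa_n\}$ has Lebesgue measure $O(\sqrt{\kappa_n})$, uniformly in $g$. Hence $\bar{\mathbb P}_n(\Lambda_n)\to0$. This contradicts Lemma 3.3, because
$$\mathbb P_n(\Lambda_n)\log\frac1{\bar{\mathbb P}_n(\Lambda_n)}\le H(\mathbb P_n\,|\,\bar{\mathbb P}_n)+\log2 .\qquad∎$$

### 4.2 The cubic gain

We need two facts about the uncontrolled process, both proved in Appendix B.

Let $\mathcal S$ be the genealogy of one particle on $[0,t]$. Run a Brownian motion on $\mathbb T$ indexed by $\mathcal S$, and record the labelled positions at time $t$. Let $\rho(\mathcal S)$ be the largest total variation distance between the laws obtained from two starting points, and set $\bar\rho(t):=\mathbb E\rho(\mathcal S)$.

**Lemma 4.2.** *For $|\varepsilon|\le1/4$ and $t\ge1$, we have $\bar\rho(t)\le Ce^{-t/8}$, where $C$ depends only on the offspring law.*

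Next, let $w$ be a Brownian motion on $[0,\tau]$ started from $s_0\in(0,\pi)$, and let $\Omega^*$ be the event that it stays in $(0,\pi)$. Put $L:=\tau^{1/4}$, with $\tau>1$. Let $\sigma_1,\sigma_2$ be the first and last visits of $w$ to $\pi/2$ during $[0,\tau-L]$. Let $w^*$ be obtained by reflecting $w$ about $\pi/2$ on $[\sigma_1,\sigma_2]$, and set
$$I(w):=-\int_0^\tau\cos w_u\,du,\qquad\Gamma:=\int_{\sigma_1}^{\sigma_2}\cos w_u\,du .$$
If there is no such visit, put $w^*=w$ and $\Gamma=0$. In all cases $I(w^*)-I(w)=2\Gamma$, and $w^*=w$ on $[\tau-L,\tau]$.

**Lemma 4.3.** *The map $w\mapsto w^*$ preserves Wiener measure and $\Omega^*$. As $\tau\to\infty$, uniformly in $s_0$,*
$$\mathbb E\big[\mathbf 1_{\Omega^*}\,\Gamma^2\sin w_\tau\big]\sim\frac\tau3\,e^{-\tau/2}\sin s_0 .$$

**Proposition 4.4.** *For every $\eta\in(0,1)$, there are $\tau_\eta,\delta>0$ such that, if $f\in\mathcal C$, $|\varepsilon|\le\delta$ and $[f]\le N\le\delta$, then*
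$$[S_{\tau_\eta}f]\le e^{\varepsilon\tau_\eta}N\Big(1-(1-\eta)\frac{\tau_\eta N^2}6\Big).$$

*Proof.* We may assume that $N>0$. Fix a large $\tau$. Below, $o(1)$ tends to zero as $(N,\varepsilon)\to(0,0)$, uniformly in $f$, $\lambda^\pm$ and $s_0$. We take $\varepsilon$ small enough that $N_t\le2N$, so that $|c^j|\le2\tau N$. We shall prove that
$$N^{-3}\mathfrak D\ge(1-r(\tau))\,\frac\tau3\,e^{\varepsilon\tau}\sin s_0-o(1),\tag{4.2}$$
where $r(\tau)\in[0,1]$ tends to zero as $\tau\to\infty$. For this we may assume that $\mathfrak D\le\tau N^3$.

*Step 1: A four-point inequality.* Let $|c|,|c'|\le2\tau N$ and $\theta:=(c-c')/2$. Compare $f_G(c+s)$ with $f_G(c'-s)$, and $f_G(c'+s)$ with $f_G(c-s)$. For $s\in[2\tau N,\pi-2\tau N]$, this gives
$$R(G,s,c)+R(G,s,c')\ge4N\sin s-2N\sin(s+\theta)-2N\sin(s-\theta)=4N\sin s\,(1-\cos\theta).$$
For the remaining $s$, we have $\sin s=o(1)$ and $R\ge0$. Consequently, for all $s\in(0,\pi)$ and $|y|,|y'|\le2\tau$,
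$$N^{-3}\big(R(G,s,Ny)+R(G,s,Ny')\big)\ge\tfrac12(y-y')^2\sin s-o(1).$$
On this range, $\frac12(y-y')^2\sin s$ is at most $8\tau^2$ and is $4\tau$-Lipschitz in each of $y,y'$. Define
$$F(G,s,y):=\min\Big\{8\tau^2,\ \inf_{|y'|\le2\tau}\big(N^{-3}R(G,s,Ny')+4\tau|y-y'|\big)\Big\}.$$
Then $0\le F(G,s,y)\le N^{-3}R(G,s,Ny)$, the function $F$ is $4\tau$-Lipschitz in $y$, and
$$F(G,s,y)+F(G,s,y')\ge\tfrac12(y-y')^2\sin s-o(1).\tag{4.3}$$

*Step 2: Reduction to the uncontrolled process.* Let $U^0(B)$ be the set of $k\in\mathcal F$ such that $B^k$ stays in $(0,\pi)$. For $j\in\mathcal A\subset\mathcal F$, set
$$G^{\mathcal A}_j(B):=\big(\mathcal T,\,j,\,Z_\tau,\,(\pm B^k_\tau)_{k\in\mathcal F\setminus\{j\}}\big),$$
where the sign is $+$ exactly when $k\in\mathcal A$ and $k<j$. Write $G^0_j:=G_j^{U^0(B)}(B)$. We claim that
$$N^{-3}\mathfrak D\ge\bar{\mathbb E}\sum_{j\in U^0(B)}F\big(G^0_j,B^j_\tau,I(B^j)\big)-o(1).\tag{4.4}$$
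All the sums below are bounded by $8\tau^2|\mathcal F|$, and $\mathbb E|\mathcal F|^2$ is bounded.

For $j\in U_\tau$, we have $c^j_\tau=\int_0^\tau\alpha^j+\frac12\int_0^\tau(\beta^j-\alpha^j)$ and $|s^j-B^j|\le2\tau N$. Hence
$$\Big|\frac{c^j_\tau}N-I(B^j)\Big|\le o(1)+\frac{\sqrt\tau}{2N}\Big(\int_0^\tau\sum_{k\in U_t}(\alpha^k_t-\beta^k_t)^2dt\Big)^{1/2}.$$
By Lemma 3.2, the last term has $L^2$ norm at most $\tau\sqrt N$. We use Lemma 3.2 again, the Lipschitz property of $F$, and then Lemma 3.3 with Pinsker's inequality. This gives
$$N^{-3}\mathfrak D\ge\bar{\mathbb E}\sum_{j\in U_\tau}F\big(G_j,s^j_\tau,I(B^j)\big)-o(1).\tag{4.5}$$

Since $F$ is not uniformly continuous in $(G,s)$, we remove the shifts $c^k$ by a change of measure. Work under $\bar{\mathbb P}$, conditionally on $(\mathcal T,Z)$. Let $\tau-\ell$ be the last branching time in the family, or $0$ if there is none, and put $\chi(t):=(t-\tau+\ell)^+/\ell$. Fix $j\in\mathcal A\subset\mathcal F$ and define
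$$\tilde B^k_t:=B^k_t+\theta_k\,\chi(t)\,c^k_t ,$$
where $\theta_j=1$, $\theta_k=2$ if $k\in\mathcal A$ and $k<j$, and $\theta_k=0$ otherwise.

This adds an adapted drift, of size at most $4N(1+\tau/\ell)$, on the last edges of the tree only. By Girsanov's theorem and Pinsker's inequality, the laws of $\tilde B$ and $B$ are within $CN$ in total variation, with $C=C(\tau,\ell,|\mathcal F|)$. On $\{U_\tau=\mathcal A\}$, we have exactly
$$G_j=G_j^{\mathcal A}(\tilde B),\qquad s^j_\tau=\tilde B^j_\tau,$$
and $|I(\tilde B^j)-I(B^j)|\le2\tau^2N$.

Moreover, $U_\tau=U^0(\tilde B)$ unless some $B^k$ has its minimum within $4\tau N$ of $0$ or its maximum within $4\tau N$ of $\pi$. These extrema have bounded densities, so this exception has probability at most $CN$. Now sum over $(j,\mathcal A)$. The conditional expectations of the sums in (4.4) and (4.5) differ by at most
$$\min\big\{C(\tau,\ell,|\mathcal F|)\,N,\ 8\tau^2|\mathcal F|\big\},$$
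where the constant is bounded when $1/\ell$ and $|\mathcal F|$ are. As $1/\ell$ is tight and $|\mathcal F|$ is uniformly integrable, (4.4) follows.

*Step 3: Reflecting the ancestral path.* Still under $\bar{\mathbb P}$, condition on $(\mathcal T,Z)$ and fix $j\in\mathcal F$. For $w\in\Omega^*$, let $\nu_w$ be the conditional law of $G_j^0$ given $B^j=w$.

The other members of $\mathcal F$ belong to side subtrees, each started by a sibling born along the ancestral line of $j$. Given $w$, the motions on these subtrees are independent. Each subtree lies entirely before or entirely after $j$ in lexicographic order. Consider one born at time $u$.

- If it lies after $j$, the recorded positions are those of $-B$. This is a tree-indexed Brownian motion on $\mathbb T$ started from $-w_u$.
- If it lies before $j$, they are those of the process equal to $B$ until its exit from $(0,\pi)$, and to $-B$ afterwards. Since $B=-B$ in $\mathbb T$ at the exit time, this is a tree-indexed Brownian motion on $\mathbb T$ started from $w_u$.

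Let $\rho_j$ be the sum of $\rho(\mathcal S)$ over the side subtrees $\mathcal S$ born before $\tau-L$. Since $w^*=w$ after that time, $\nu_w\wedge\nu_{w^*}$ has mass at least $1-\rho_j$. Apply (4.3) with $s=w_\tau$, $y=I(w)$ and $y'=I(w^*)$, and integrate against $\nu_w\wedge\nu_{w^*}$. Since $w^*$ has the same law as $w$ and $F\ge0$, we obtain
$$\bar{\mathbb E}\Big[\mathbf 1_{\{j\in U^0(B)\}}F\big(G_j^0,B^j_\tau,I(B^j)\big)\,\Big|\,\mathcal T,Z\Big]\ge(1-\rho_j)\,\mathbb E\big[\mathbf 1_{\Omega^*}\Gamma^2\sin w_\tau\big]-o(1).$$

To sum over $j$, count the ordered pairs of siblings at each branching time. With Lemma 4.2, this gives
$$\mathbb E\sum_{j\in\mathcal F}\rho_j=\int_0^{\tau-L}e^{\phi u}\,\gamma m_2\,e^{\phi(\tau-u)}\,\bar\rho(\tau-u)\,du\le Ce^{\phi\tau}e^{-L/8}.$$
As $\mathbb E|\mathcal F|=e^{\phi\tau}$, Lemma 4.3 and (4.4) yield (4.2).

*Step 4: Conclusion.* By (4.2), $S_\tau f$ admits the modulus
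$$2Ne^{\varepsilon\tau}\Big(1-(1-r(\tau))\frac{\tau N^2}6\Big)\sin s+o(N^3).$$
Apply Lemma 3.1 for one more unit of time, using $P_1\mathbf 1\le C\sin$. This gives
$$[S_{\tau+1}f]\le Ne^{\varepsilon(\tau+1)}\Big(1-(1-r(\tau))\frac{\tau N^2}6+o(N^2)\Big).$$
Choose $\tau$ such that $(1-r(\tau))\tau\ge(1-\eta/2)(\tau+1)$. Set $\tau_\eta:=\tau+1$, and take $\delta$ small. ∎

### 4.3 Proof of Theorems 2.2 and 2.3

*Step 1: Upper bounds.* Lemma 3.1 gives $K(T)\le e^{\varepsilon(T-1)}K(1)$ for $T\ge1$. With (4.1), this proves the upper bound in Theorem 2.2(1). The upper bound in Theorem 2.2(3) follows from Proposition 2.1.

For the critical window, fix $\eta$ and take $\tau=\tau_\eta$ and $\delta$ from Proposition 4.4. By Proposition 4.1, there is $T_0$ such that $K(T)\le\delta$ for $T\ge T_0$ and $|\varepsilon|$ small. Proposition 4.4 and the inequality $(1-x)^{-2}\ge1+2x$ then give
$$K(T+\tau)^{-2}\ge e^{-2\varepsilon\tau}\Big(K(T)^{-2}+(1-\eta)\frac\tau3\Big).$$
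Iterating with $n:=\lfloor(T-T_0)/\tau\rfloor$, we get
$$K(T)^{-2}\ge\frac{1-\eta}3\sum_{k=1}^n\tau e^{-2\varepsilon k\tau}\ge\frac{1-\eta}3\,e^{-2|\varepsilon|\tau}\,\Theta(n\tau).$$
The elementary bound
$$e^{-2\varepsilon T}\le(2|\varepsilon|+1/T)\,\Theta(T)\tag{4.6}$$
shows that $\Theta(n\tau)\sim\Theta(T)$ as $(T,\varepsilon)\to(\infty,0)$. Since $\eta$ is arbitrary, (4.1) yields $\limsup M(T)^2\Theta(T)\le3d$.

*Step 2: Additive costs.* Let $h$ be the solution on $\mathbb T$ of
$$\partial_th=\tfrac12h''-\tfrac12(h')^2+\phi h,$$
with a smooth even initial datum. The sum of $h(t,\cdot)$ over all coordinates of all particles is a regular solution of (2.1). It is therefore the value function of an additive cost. The derivative $p:=h'$ vanishes at $0$ and $\pi$, and satisfies
$$\mathcal Lp:=\partial_tp-\tfrac12p''+pp'-\phi p=0 .$$
Let $q$ be a sine polynomial in $x$, smooth in $t$, with $\mathcal Lq\le0$ on $[0,\pi]$. Choose $h(0,\cdot)$ so that $p(0,\cdot)=q(0,\cdot)$. The maximum principle gives $p\ge q$ on $[0,\pi]$, and hence
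$$M(T)\ge\sqrt d\,q(T,\pi/2).$$

First take $q=A(t)\sin x$, with $\dot A=\varepsilon A-A^2$ and $A(0)=1$. Then $\mathcal Lq=A^2(\cos x-1)\sin x\le0$, and $A(T)^{-1}=e^{-\varepsilon T}+\int_0^Te^{-\varepsilon t}dt$. This proves the lower bounds in Theorem 2.2(1) and (3).

*Step 3: The sharp lower bound.* Fix $\kappa>1/6$, let $\dot A=\varepsilon A-\kappa A^3$, and take
$$q=A\sin x+bA^2\sin2x+b'A^3\sin3x,\qquad b:=-\frac1{3+2\varepsilon},\quad b':=-\frac{3b}{8+4\varepsilon}.$$
We have $qq'=\frac12A^2\sin2x+\frac12bA^3(3\sin3x-\sin x)+O(A^4\sin x)$. The choice of $b$ and $b'$ cancels the second and third harmonics, leaving
$$\mathcal Lq=\Big(\frac1{6+4\varepsilon}-\kappa\Big)A^3\sin x+O(A^4\sin x).$$
So there is $A_0>0$ such that $\mathcal Lq\le0$ when $0<A\le A_0$ and $|\varepsilon|$ is small. If $A(0)=A_0$ and $|\varepsilon|\le\kappa A_0^2$, then $A$ stays in $(0,A_0]$. By (4.6),
$$A(T)^{-2}=A_0^{-2}e^{-2\varepsilon T}+2\kappa\,\Theta(T)\sim2\kappa\,\Theta(T)\longrightarrow\infty .$$
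Since $q(T,\pi/2)=A(T)-b'A(T)^3$, we obtain $\liminf M(T)^2\Theta(T)\ge d/(2\kappa)$. Letting $\kappa\downarrow1/6$ proves the limit in Theorem 2.3.

Taking $\varepsilon=0$ gives Theorem 2.2(2). Letting $T\to\infty$ first, with $\varepsilon>0$, gives the asymptotics $\sqrt{6d\varepsilon}$. All the lower bounds were obtained with additive costs. ∎

## 5 Conclusion

On the flat torus, with constant branching and kinetic running cost, the terminal cost is forgotten exactly when the population grows no faster than Brownian motion mixes. Near this threshold, interacting and label-dependent costs have no more influence, to leading order, than additive ones. The constant $3$ comes from the asymptotic variance $1/3$ of $\int\cos w$, for Brownian motion conditioned to stay in $(0,\pi)$.

We have not shown that additive costs are extremal at a finite horizon. An uncontrolled drift, or branching that depends on positions, would also require new arguments, since Lemma 3.1 uses translation invariance and a genealogy common to both populations.

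## Appendix A. Proof of Proposition 2.1

*Step 1: Verification.* Let $v$ be a regular solution. Apply Itô's formula to $v(T-t,\xi_t)$ up to a time $T'<T$, stopping when more than $n$ births and deaths have occurred. Only finitely many label sets can be visited before the stop, so the local martingales are martingales. Complete the square, then let $n\to\infty$ and $T'\uparrow T$. The boundary terms are dominated by $C(1+\sup_t|V_t|^2)$, and the integrals of squares converge monotonically. This gives (2.2) with $v$ in place of $S_\cdot f$, in any filtration allowed in the statement.

For each $V$, the feedback $-Dv$ is Lipschitz in space on $[0,T']$, so it defines a strong solution. The same computation bounds its expected energy uniformly in $n$ and $T'$. It is thus admissible and optimal, and $v(t,\cdot)=S_tf$. Applying this to $v(t+\cdot,\cdot)$ gives the semigroup property.

*Step 2: Gradient bound.* Clearly $|S_Tf|\le\mathbb E\|f_{V_T}\|_\infty\le C_T(1+|V|^2)$. Fix a control, and shift one initial coordinate of particle $i$ by $\pm z$. Add $\mp z\,a(T)e^{-\phi t}$ to that component of the control, for $i$ and all its descendants. Since $\int_0^Ta(T)e^{-\phi t}dt=1$, the terminal configuration is unchanged. The two new costs add up to twice the old one, plus
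$$z^2a(T)^2\int_0^Te^{-2\phi t}e^{\phi t}dt=a(T)z^2 .$$
As a function $g$ of this coordinate, $S_Tf$ therefore satisfies $g(x+z)+g(x-z)-2g(x)\le a(T)z^2$. Being bounded, $g$ is semiconcave. At a point of differentiability,
$$0=g(x\pm2\pi)-g(x)\le\pm2\pi g'(x)+2\pi^2a(T).$$
Hence $g$ is $\pi a(T)$-Lipschitz.

*Step 3: Existence.* Let $v^n$ be the value function obtained when $f(\xi_T)$ is replaced by zero on the event that at least $n$ branchings occur. Thus $v^0=0$, and the bounds of Step 2 hold for every $v^n$. We show by induction that $v^{n+1}$ solves (2.1) classically, with $v^n$ in place of $v$ in the terms $v(t,\lambda^i_k)$.

Set $\Phi^n:=\gamma\sum_{i,k}p_kv^n(t,\lambda^i_k)$. By H1, Step 2 and the induction hypothesis, $\Phi^n_V$ is continuous, and Lipschitz in space locally uniformly in $t>0$. For fixed $V$, the Hopf–Cole transformation turns the desired equation into
$$\partial_tu=\tfrac12\Delta u-\gamma|V|\,u\log u-\Phi^n_Vu,\qquad u(0)=e^{-f_V}.$$
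Comparison with ordinary differential equations keeps $u$ in a compact subset of $(0,\infty)$ on bounded time intervals. So there is a global mild solution. It is classical for $t>0$, because a heat potential is $C^{1,2}$ when its source is continuous and locally Hölder in space, locally uniformly in time (Friedman, 1964, Chapter 1). Step 1, applied with a counter of branchings, identifies $-\log u$ with $v^{n+1}_V$.

Finally, $|v^n-S_Tf|$ is at most the expectation of $\|f_{V_T}\|_\infty$ on the event that at least $n$ branchings occur. For each $V$, this tends to zero uniformly on bounded time intervals. By H1, $\Phi^n_V$ converges uniformly as well, and its limit is Lipschitz in space for $t>0$ by Step 2. We can pass to the limit in the mild equation. The same regularity result then shows that $S_tf$ is a regular solution. ∎

## Appendix B. Estimates for the uncontrolled process

### B.1 Proof of Lemma 4.2

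We use the information contraction argument of Gu and Polyanskiy (2020), together with the logarithmic Sobolev inequality on the circle (Weissler, 1980). For the uniform probability on $\mathbb T$, this inequality reads $\operatorname{Ent}(g^2)\le2\int(g')^2$. It implies that running Brownian motion for a time $\ell$ multiplies relative entropy with respect to the uniform law by at most $e^{-\ell}$.

Fix $\mathcal S$ and start from a uniform point. Let $\mathsf I$ be the mutual information between this point and the positions at time $t$. By rotation invariance, the law obtained from any fixed starting point has relative entropy $\mathsf I$ with respect to the mixture. Pinsker's inequality gives $\rho(\mathcal S)\le\sqrt{2\mathsf I}$.

We bound $\mathsf I$ recursively from the leaves.

- On a terminal edge of length $\ell$, the information is the relative entropy of the heat kernel. It is at most the $\chi^2$-divergence $2\sum_{k\ge1}e^{-k^2\ell}\le Ce^{-\ell}(1+\ell^{-1/2})$.
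- At a branching point, information is subadditive, because the subtrees are conditionally independent given the position.
- Along any other edge of length $\ell$, information is multiplied by at most $e^{-\ell}$. Indeed, by reversibility, the posterior law at the start of the edge is obtained by running the heat flow from the posterior law at its end.

Hence $\mathsf I\le Ce^{-t}\sum_j(1+\ell_j^{-1/2})$, where the $\ell_j$ are the ages of the particles alive at time $t$. For $t\ge1$,
$$\mathbb E\sum_j\ell_j^{-1/2}=e^{-\gamma t}t^{-1/2}+\int_0^te^{\phi(t-\ell)}\gamma m_1e^{-\gamma\ell}\ell^{-1/2}d\ell\le Ce^{\phi t}.$$
Jensen's inequality gives $\bar\rho(t)\le Ce^{(\phi-1)t/2}$, and $\phi\le3/4$. ∎

### B.2 Proof of Lemma 4.3

Given $|w-\pi/2|$, the signs of the excursions after the first visit to $\pi/2$ are independent and symmetric. The map $w\mapsto w^*$ flips those completed before $\tau-L$. It thus preserves Wiener measure, and it clearly preserves $\Omega^*$.

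Let $\mathbb Q$ have density $\mathbf 1_{\Omega^*}e^{\tau/2}\sin w_\tau/\sin s_0$. We must show that $\mathbb E_{\mathbb Q}\Gamma^2\sim\tau/3$. Under $\mathbb Q$, we have $dw=\cot w\,dt+d\tilde W$ for a Brownian motion $\tilde W$. The generator $\mathcal G$ of this diffusion satisfies
$$\mathcal G\cos=-\tfrac32\cos,\qquad\mathcal G\sin^2=3-4\sin^2 .$$
The first identity gives
$$\frac32\int_0^\tau\cos w_u\,du=\cos s_0-\cos w_\tau-\int_0^\tau\sin w_u\,d\tilde W_u .$$
The second gives $\mathbb E_{\mathbb Q}\int_0^\tau\sin^2w_u\,du=\frac34\tau+O(1)$. Therefore $\|I(w)\|_{L^2(\mathbb Q)}=\sqrt{\tau/3}+O(1)$.

The drift $\cot w$ points towards $\pi/2$. By comparison with Brownian motion and the Markov property, $w$ avoids $\pi/2$ during a given interval of length $u$ with probability at most $Ce^{-u/C}$. The time spent outside $[\sigma_1,\sigma_2]$ thus has $L^2$ norm at most $L+C$, and so does $I(w)+\Gamma$. Since $L=o(\sqrt\tau)$, and all these bounds are uniform in $s_0$, the lemma follows. ∎
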